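\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\norm}[1]{\|#1\|}
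\newcommand{\angles}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Mirr}{Mirr}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\cen}{center}

\title{Decentralized Saddle Point Problems with Few Global Variables via Mirror Prox and Centers of Gravity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex-concave saddle point problems in which every node of a network holds a function of $d$ global variables and of arbitrarily many local variables. Suppose that the functions are $L$-smooth in the local variables, which range over sets of Euclidean radius $R$. To reach duality gap $\eps$, first-order methods communicate polynomially often in $1/\eps$, while nested cutting-plane methods solve all local problems about $d$ times. We show that both costs can be avoided. Our algorithm uses $K=O(d\ln(2+B/\eps))$ network averagings of $O(K)$ numbers each and $O(K+LR^2/\eps)$ oracle calls per node, where $B$ bounds the variation in the global variables. It needs no smoothness in the global variables and never transmits local ones. For zero-respecting methods and $d\le B/\eps$, we show that the term $LR^2/\eps$ is necessary and that the number of communication rounds is optimal up to the logarithm. We obtain additive bounds also for non-smooth local problems and, with acceleration, for smooth minimization. The method extends to non-Euclidean norms with a strongly convex square, at the price of transmitting local vectors. We count oracle calls and communication only; each iteration also computes a $d$-dimensional integral. We apply the result to Wasserstein barycenters.
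\end{abstract}

\section{Introduction}

Saddle-point problems (SPP) with a small group of shared variables and many large groups of private variables go back to the decomposition methods of Dantzig and Wolfe \cite{dantzig} and Benders \cite{benders}. The shared variables are prices in resource allocation, first-stage decisions in stochastic programming, and the barycenter in optimal transport \cite{dvinskikh}. When the terms of such a problem are stored at the nodes of a network, two costs matter: the number of first-order oracle calls per node and the number of communication rounds.

For convex minimization in high dimension, both costs are well understood \cite{arjevani,scaman,lanleezhou}. Decentralized SPPs with global and local variables were studied by Mateos-N\'u\~nez and Cort\'es \cite{mateos} and by Rogozin et al.\ \cite{rogozin}, whose paper is our starting point. They consider $L$-smooth functions on sets of radius $R$. In the Euclidean case, their Mirror-Prox method makes $O(LR^2/\eps)$ calls per node and $O(\sqrt\chi LR^2/\eps)$ rounds, where $\chi$ is the condition number of the network. They also prove a matching lower bound. However, their hard instance has no local variables, and its number of global variables grows with $1/\eps$. This leaves open the case for which decomposition is intended: the number $d$ of global variables is moderate and the local problems are large.

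Two approaches are available in this case. Sliding and decoupled methods \cite{lanleezhou,kovalev,luo,nguyen} separate the costs of different terms or blocks, but every cost remains polynomial in $1/\eps$ or in a condition number. Nested methods \cite{gladin,alkousa,xu} run a cutting-plane method in the small block and solve the inner problem at each step. They need only about $d\ln(1/\eps)$ outer steps, but their oracle complexity is the \emph{product} of this number and the complexity of the inner problem. Fomin and Gasnikov \cite{fomin} recently showed that accurate inner solves are unnecessary when a smooth strongly convex block plays against a small concave block. In our problem the large block is itself an SPP, and the small block contains variables of both players. Dong et al.\ \cite{dong} treat decomposable minimization with a number of calls that grows with the local dimensions.

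In this paper we replace the product by a \emph{sum}, while keeping the communication of a cutting-plane method; see Table~\ref{tab}. Apart from $O(1)$ calls per iteration, the entire run costs each node a constant multiple of the Mirror-Prox bound for one local problem with the global variables given in advance. To our knowledge, no such bound was known even for a single node.

\begin{table}[ht]
\centering
\caption{Smooth SPPs with $d$ global variables and Euclidean local norms, up to absolute constants. Here $K\asymp d\ln(2+B/\eps)$, and $\Delta=O(\sqrt\chi\ln 2m)$ is the diameter of the network of $m$ nodes. The first row also requires smoothness in the global variables.}
\label{tab}
\smallskip
\begin{tabular}{lll}
Algorithm & Communication rounds & Oracle calls per node\\
\midrule
Decentralized Mirror-Prox \cite{rogozin} & $\sqrt\chi\,LR^2/\eps$ & $LR^2/\eps$\\
Cutting planes with inner Mirror-Prox & $\Delta K$ & $K\cdot LR^2/\eps$\\
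\midrule
\textbf{Algorithm \ref{alg}} (this work) & $\Delta K$ & $K+LR^2/\eps$\\
\bottomrule
\end{tabular}
\end{table}

The idea is to stop each local solve after a fraction $1/K$ of its iterations. The result is too inaccurate to give a cut in the global variables alone. It does give a cut in all variables together, with a margin of order $R/\sqrt K$ in the local directions. We then localize the solution by a center of gravity that integrates over the global variables and minimizes over the local ones. A Gr\"unbaum-type inequality for this center (Lemma~\ref{lem:grunbaum}) shows that $K$ cuts suffice.

Several ingredients are classical: the center-of-gravity method \cite{levin,newman,grunbaum}, Mirror-Prox \cite{nemirovski}, separating hyperplanes obtained from proximal steps \cite{solodov}, and accuracy certificates \cite{onn}. Centroids of log-concave weights were used for linear classification in \cite{gilad}.

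\medskip\noindent\textbf{Contribution.} Our results are the following.
\begin{itemize}[leftmargin=*]
\item We give a method with $K$ iterations and $O(K+LR^2/\eps+M^2R^2/\eps^2)$ calls per node, where $L$ and $M$ are the smooth and non-smooth constants in the local variables only. With Euclidean local norms, an iteration is one averaging of $O(K)$ numbers. If instead half the squared norm is $\sigma$-strongly convex, the last two terms gain a factor $\sigma^{-2}$ and local vectors are transmitted.
\item We obtain additive bounds with the accelerated rate for smooth minimization, and with linear rates under a joint strong convexity condition. These versions have one more logarithmic factor in the number of iterations.
\item For zero-respecting methods on a path, we prove lower bounds of $\Omega(\Delta\min\{d,B/\eps\})$ rounds and $\Omega(LR^2/\eps)$ calls. Together with \cite{rogozin}, this determines both complexities of the Euclidean smooth problem in that model, up to logarithms, for small and large $d$.
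\end{itemize}
Throughout, we assume exact real arithmetic and do not count the cost of auxiliary computations.

\medskip\noindent\textbf{Paper organization.} Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:alg} contains the algorithm and its analysis, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:wb} the application to Wasserstein barycenters. The remaining proofs are in the appendices.

\medskip\noindent\textbf{Notation.} We write $t_+=\max\{t,0\}$, $\one$ for the all-ones vector, and $\norm{\cdot}_*$ for the dual of a norm. Bold symbols such as $\bv=(v_1,\dots,v_m)$ collect one vector from each node. We call a norm Euclidean if it comes from an inner product.

\section{Problem statement}\label{sec:problem}

Following \cite{rogozin}, we study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\sX,\ p_i\in\sP_i}\ \max_{y\in\sY,\ q_i\in\sQ_i}\ f=\frac1m\sum_{i=1}^m f_i(x,p_i,y,q_i).
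\end{equation}
The global variables are $u=(x,y)\in\sU=\sX\times\sY\subset\R^d$, where $d\ge1$. The local variables of node $i$ are $v_i=(p_i,q_i)\in\sV_i=\sP_i\times\sQ_i$, and $\sV_i$ lies in a space $E_i$ of any finite dimension. Some of the four groups may be absent. We put $z=(u,\bv)$ and $\sZ=\sU\times\sV_1\times\dots\times\sV_m$.

\begin{assumption}\label{as:convex}
The sets $\sU$ and $\sV_i$ are convex and compact, and $\sU$ has nonempty interior. Each $f_i$ is continuous, convex in $(x,p_i)$ and concave in $(y,q_i)$. At a feasible point, the oracle of node $i$ returns the value of $f_i$, a subgradient $(g_i^x,g_i^p)$ of $f_i$ in $(x,p_i)$, and a subgradient $(g_i^y,g_i^q)$ of $-f_i$ in $(y,q_i)$. All answers satisfy
\[
|\angles{g_i^x,x'-x''}|\le B/2\quad(x',x''\in\sX),\qquad
|\angles{g_i^y,y'-y''}|\le B/2\quad(y',y''\in\sY).
\]
\end{assumption}

The interior condition is met by passing to the affine hull. Nothing else is assumed about the global variables, and they need no norm. Write $g_i^u=(g_i^x,g_i^y)$ and $g_i^v=(g_i^p,g_i^q)$, and define
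\[
\Phi_i(\hat u,\hat v;u,v)=f_i(\hat x,\hat p,y,q)-f_i(x,p,\hat y,\hat q),\qquad
\Phi(\hat z;z)=\frac1m\sum_{i=1}^m\Phi_i(\hat u,\hat v_i;u,v_i).
\]
The duality gap is $\Gap(\hat z)=\max_{z\in\sZ}\Phi(\hat z;z)$. The function $\Phi$ is convex in $\hat z$, concave in $z$, and zero when $z=\hat z$. The subgradient inequalities give
\begin{equation}\label{eq:linearize}
\Phi_i(\hat u,\hat v;u,v)\le\angles{g_i^u(\hat u,\hat v),\hat u-u}+\angles{g_i^v(\hat u,\hat v),\hat v-v}.
\end{equation}

\subsection{Decentralized setup and averaging}

The nodes form a fixed connected undirected graph of diameter $\Delta$. In one round, each node may send a message to each neighbor. An \emph{averaging} delivers to all nodes the mean of $m$ vectors, one from each node. On a breadth-first spanning tree it takes at most $2\Delta$ rounds, with messages of the same length as the vectors.

To compare with gossip-based bounds, let $W$ be a symmetric positive semi-definite matrix with kernel spanned by $\one$ and off-diagonal entries supported on the edges. Put $\chi=\lambda_{\max}(W)/\lambda^+_{\min}(W)$. Then, as in \cite{chung},
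\begin{equation}\label{eq:diam}
\Delta\le1+\tfrac12\sqrt\chi\ln 2m .
\end{equation}
Indeed, a scaled Chebyshev polynomial $P$ of degree $k$ satisfies $\norm{P(W)-\frac1m\one\one^\top}_2\le2e^{-2k/\sqrt\chi}$. Once this is less than $1/m$, all entries of $P(W)$ are nonzero, so $\Delta\le k$.

\subsection{Proximal setup and smoothness assumptions}

\begin{assumption}\label{as:local}
Each $E_i$ has its own norm $\norm\cdot$ such that $\frac12\norm\cdot^2$ is differentiable and $\sigma$-strongly convex with respect to this norm. For all $u\in\sU$ and $v,v'\in\sV_i$,
\[
\norm v\le R,\qquad \norm{g_i^v(u,v)-g_i^v(u,v')}_*\le L\norm{v-v'}+M .
\]
\end{assumption}

Euclidean norms have $\sigma=1$. The $\ell_r$-norm with $1<r\le2$ has $\sigma=r-1$, and the $\ell_1$-norm on $\R^n$, $n\ge3$, is within a factor $e$ of the one with $r=1+1/\ln n$. The smooth case is $M=0$, and bounded subgradients correspond to $L=0$. Since $u$ is the same in both terms, we do not assume any mixed smoothness.

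On $E=E_1\times\dots\times E_m$ we use
\[
\norm\bv^2=\frac1m\sum_i\norm{v_i}^2,\qquad\angles{\bh,\bv}=\frac1m\sum_i\angles{h_i,v_i},\qquad\norm\bh_*^2=\frac1m\sum_i\norm{h_i}_*^2 .
\]
Then $\frac12\norm\bv^2$ is again $\sigma$-strongly convex, and $\sZ\subset\sZ_R:=\sU\times\{\bv\in E:\norm\bv\le R\}$.

\section{Distributed algorithm for saddle-point problems}\label{sec:alg}

The method is listed as Algorithm~\ref{alg}, and its guarantee is Theorem~\ref{th:main}. Unless stated otherwise, its parameters for a given $\eps>0$ are
\begin{equation}\label{eq:param}
K=\left\lceil 8d\ln\Big(2+\frac B\eps\Big)\right\rceil,\qquad
\eta=\frac{128R^2}{\sigma\eps K},\qquad
\rho=\sqrt{\frac{\eta\eps}{32}} .
\end{equation}

\subsection{Algorithm}

\textbf{Local step.} Node $i$ receives $\bar u\in\sU$ and a point $c_i\in E_i$, which may be infeasible. Let $D$ be the Bregman divergence of $\omega(v)=\frac12\norm{v-c_i}^2$, and put
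\[
\Mirr(g;w)=\argmin_{v\in\sV_i}\,[\angles{g,v}+D(v,w)] .
\]
Set $N=1+\lfloor\frac\eta\sigma(2L+M^2/\eps)\rfloor$, $\alpha=\eta/N$ and $w^0=\Mirr(0;c_i)$. With $\bar u$ frozen, the node makes $N$ Mirror-Prox iterations
\[
r^s=\Mirr\big(\alpha g_i^v(\bar u,w^{s-1});w^{s-1}\big),\qquad
w^s=\Mirr\big(\alpha g_i^v(\bar u,r^{s});w^{s-1}\big),
\]
and returns
\[
\hat v_i=\frac1N\sum_{s=1}^Nr^s,\qquad a_i=\frac1N\sum_{s=1}^Ng_i^u(\bar u,r^s),\qquad h_i=-\frac1\eta\nabla\omega(w^N).
\]
With $a=\frac1m\sum_ia_i$, these outputs define the affine function
\begin{equation}\label{eq:psi}
\psi(u,\bv)=\angles{a,u-\bar u}+\angles{\bh,\bv-\bc}+\frac\eta2\norm\bh_*^2 .
\end{equation}

\begin{lemma}\label{lem:local}
The local step makes $2N$ calls per node. We have $|\angles{a,u-u'}|\le B$ for $u,u'\in\sU$, and the point $\hat z=(\bar u,\hat\bv)\in\sZ$ satisfies
\[
\Phi(\hat z;z)\le\eps-\psi(z)\qquad\text{for all }z\in\sZ .
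\]
\end{lemma}

This is the usual Mirror-Prox estimate with the last Bregman term retained. It is proved in Appendix~\ref{app:local}.

\medskip\noindent\textbf{Potentials and centers.} A \emph{potential} is a function on $\sU\times E$ of the form
\[
F=F_0+\frac12\sum_j(\ell_j)_+^2,\qquad F_0(u,\bv)=\frac{K}{8R^2}\norm\bv^2,
\]
with finitely many affine functions $\ell_j$. It is jointly convex, and it is strongly convex in $\bv$ with modulus $\sigma K/(4R^2)=\rho^{-2}$. Its minimizer $\bv_F(u)$ over $\bv\in E$ is unique and bounded on $\sU$, hence continuous. Define
\[
\mass(F)=\frac1{\operatorname{vol}\sU}\int_\sU\exp\Big(-\min_{\bv\in E}F(u,\bv)\Big)\,du .
\]
Let $\pi_F$ be the probability measure on $\sU$ with density proportional to the integrand, and put
\[
\cen(F)=\E_{u\sim\pi_F}\big(u,\bv_F(u)\big)\in\sU\times E .
\]
To \emph{add} an affine function $\psi$ with $\bv$-gradient $\bh$ to $F$ means to replace $F$ by
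\begin{equation}\label{eq:update}
F+\frac12\ell_+^2,\qquad\text{where}\quad\ell=\frac{8(\psi+\eps)}{\eps+\frac\eta2\norm\bh_*^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Center-of-Gravity Mirror-Prox}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eps$ and parameters \eqref{eq:param}.
\FOR{$k=1,\dots,K$}
\STATE Compute $(u^k,\bc^k)=\cen(F_{k-1})$.
\STATE Each node $i$ makes the local step from $(u^k,c_i^k)$ and obtains $\hat v_i^k,a_i^k,h_i^k$.
\STATE Communicate, and form $\psi_k$ by \eqref{eq:psi}.
\STATE Obtain $F_k$ by adding $\psi_k$ to $F_{k-1}$ as in \eqref{eq:update}.
\ENDFOR
\STATE Find a probability vector $\lambda\in\R^K$ that maximizes $\min_{z\in\sZ_R}\sum_k\lambda_k\psi_k(z)$.
\ENSURE $\hat z=\sum_k\lambda_k(u^k,\hat\bv^k)$.
\end{algorithmic}
\end{algorithm}

In any setup, an iteration can be done in $2\Delta$ rounds: one node collects all $a_i^k,h_i^k$ and sends back the next center. Section~\ref{sec:euclid} shows that with Euclidean norms no local vector has to be sent.

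\subsection{Localizing the solution}

Gr\"unbaum's inequality does not apply directly to $\cen(F)$. The map $\bv_F$ is nonlinear, so the law of $(u,\bv_F(u))$ need not be log-concave. The next lemma shows that the conclusion survives if the cut has a margin of order $\rho$ in the local variables.

\begin{lemma}\label{lem:grunbaum}
Let $F$ be a potential, and let $\ell$ be affine with $\norm{\nabla_\bv\ell}_*\le1/\rho$ and $\ell(\cen(F))\ge8$. Then
\[
\mass\big(F+\tfrac12\ell_+^2\big)\le e^{-1/4}\mass(F).
\]
\end{lemma}

\begin{proof}
Put $\Psi(u)=\min_\bv F(u,\bv)$ and $\xi=\ell(u,\bv_F(u))$, where $u\sim\pi_F$. The random variable $\xi$ is bounded, and $\E\xi=\ell(\cen(F))$.

For $\bv\in E$ let $r=\norm{\bv-\bv_F(u)}/\rho$. Then $F(u,\bv)\ge\Psi(u)+r^2/2$ and $\ell(u,\bv)\ge\xi-r$. Since $r^2+(\xi-r)_+^2\ge\xi_+^2/2$, we get
\begin{equation}\label{eq:raise}
\min_\bv\big[F+\tfrac12\ell_+^2\big](u,\bv)\ge\Psi(u)+\tfrac14\xi_+^2 .
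\end{equation}
If $\xi\le0$, the left-hand side equals $\Psi(u)$.

Now penalize the opposite half-space. For $s\in\R$ define
\[
G(s)=\frac{\mass\big(F+\frac12(s-\ell)_+^2\big)}{\mass(F)} .
\]
This function is positive and non-increasing. Applying \eqref{eq:raise} and the sentence after it to $s-\ell$, we obtain
\begin{equation}\label{eq:sandwich}
\Prob(\xi\ge s)\le G(s)\le\E e^{-(s-\xi)_+^2/4}\le\Prob(\xi\ge s-4)+e^{-4}.
\end{equation}
The function $F+\frac12(s-\ell)_+^2$ is convex in $(u,\bv,s)$, so its minimum over $\bv$ is convex in $(u,s)$. By Pr\'ekopa's theorem \cite{prekopa}, marginals of log-concave functions are log-concave. Hence $\ln G$ is concave.

Let $T(s)=\Prob(\xi\ge s)$. For every real random variable, $\Prob(T(\xi)\le t)\le t$ for $t\in[0,1]$, and therefore $\E\ln T(\xi)\ge-1$. Jensen's inequality and \eqref{eq:sandwich} give
\begin{equation}\label{eq:jensen}
\ln G(\E\xi)\ge\E\ln G(\xi)\ge\E\ln T(\xi)\ge-1 .
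\end{equation}
So far we have used only the bound on $\nabla_\bv\ell$. Since $\E\xi\ge8$, we have in particular
\begin{equation}\label{eq:G7}
G(7)\ge e^{-6/5}.
\end{equation}
By \eqref{eq:G7} and \eqref{eq:sandwich}, $\Prob(\xi\ge3)\ge e^{-6/5}-e^{-4}>0.28$. Finally, \eqref{eq:raise} yields
\[
\frac{\mass(F+\frac12\ell_+^2)}{\mass(F)}\le\E e^{-\xi_+^2/4}\le1-0.28\,(1-e^{-9/4})<0.75<e^{-1/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:localize}
Let $K\ge8d\ln(2+B/\eps)$ be any integer, and define $\eta,\rho$ by \eqref{eq:param} with this $K$. For $k=1,\dots,K$, let $F_k$ be obtained from $F_{k-1}$ by adding an affine function $\psi_k$ with gradient $(a^k,\bh^k)$ such that
\[
|\angles{a^k,u-u'}|\le B\quad(u,u'\in\sU),\qquad\psi_k(\cen(F_{k-1}))\ge\frac\eta2\norm{\bh^k}_*^2 .
\]
Then $\max_k\psi_k(z)>-2\eps$ for every $z\in\sZ_R$.
\end{lemma}

\begin{proof}
Let $\ell_k$ be the function in \eqref{eq:update} that corresponds to $\psi_k$. Then $\ell_k(\cen(F_{k-1}))\ge8$. Since $\eps+\frac\eta2\norm{\bh^k}_*^2\ge\sqrt{2\eta\eps}\,\norm{\bh^k}_*$, we also have $\norm{\nabla_\bv\ell_k}_*\le8/\sqrt{2\eta\eps}=1/\rho$. As $\mass(F_0)=1$, Lemma~\ref{lem:grunbaum} gives $\mass(F_K)\le e^{-K/4}$.

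Suppose that some $(u^*,\bv^*)\in\sZ_R$ has $\psi_k(u^*,\bv^*)\le-2\eps$ for all $k$. Put $\theta=\eps/(B+\eps)$. For $u\in u^*+\theta(\sU-u^*)\subset\sU$ we have $\psi_k(u,\bv^*)\le-2\eps+\theta B\le-\eps$. All penalties vanish at these points, so $F_K(u,\bv^*)\le K/8$. Hence
\[
\mass(F_K)\ge(1+B/\eps)^{-d}e^{-K/8}>e^{-K/4},
\]
which is a contradiction.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:convex} and~\ref{as:local} hold. After $K=\lceil8d\ln(2+B/\eps)\rceil$ iterations, Algorithm~\ref{alg} returns $\hat z\in\sZ$ with $\Gap(\hat z)\le3\eps$. Each node makes at most
\[
2K+\frac{256}{\sigma^2}\left(\frac{2LR^2}{\eps}+\frac{M^2R^2}{\eps^2}\right)
\]
oracle calls, and the nodes make their calls in parallel.
\end{theorem}

\begin{proof}
By \eqref{eq:psi} and Lemma~\ref{lem:local}, the functions $\psi_k$ satisfy the conditions of Lemma~\ref{lem:localize}. The set $\sZ_R$ is convex and compact, so the minimax theorem gives
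\[
\min_{z\in\sZ_R}\sum_k\lambda_k\psi_k(z)=\min_{z\in\sZ_R}\max_k\psi_k(z)\ge-2\eps .
\]
By convexity of $\Phi$ in its first argument and Lemma~\ref{lem:local}, every $z\in\sZ\cap\sZ_R=\sZ$ satisfies
\[
\Phi(\hat z;z)\le\sum_k\lambda_k\Phi\big((u^k,\hat\bv^k);z\big)\le\eps-\sum_k\lambda_k\psi_k(z)\le3\eps .
\]
The number of calls is $2NK\le2K+\frac{2K\eta}\sigma(2L+M^2/\eps)$, and $K\eta=128R^2/(\sigma\eps)$.
\end{proof}

\begin{remark}\label{rem:restricted}
The bound $\norm v\le R$ was used only in the equality $\sZ\cap\sZ_R=\sZ$. If we move the origin of $E$ to any point $\bv^0$ and run the method with any value of $R$, then $\Phi(\hat z;z)\le3\eps$ still holds for all $z\in\sZ$ with $\norm{\bv-\bv^0}\le R$.
\end{remark}

\subsection{Discussion for the Euclidean case}\label{sec:euclid}

\begin{corollary}\label{cor:euclid}
Let the assumptions of Theorem~\ref{th:main} hold with Euclidean local norms. Then iteration $k$ of Algorithm~\ref{alg} needs one averaging of $d+k+1$ numbers, and no local vector is transmitted. All nodes output the same global variables. If an oracle call takes time $t$ and a round takes time $\tau$, the total time is
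\[
O\left(t\Big(K+\frac{LR^2}\eps+\frac{M^2R^2}{\eps^2}\Big)+\tau\Delta K\right).
\]
\end{corollary}

\begin{proof}
Identify $E_i$ with its dual. In iteration $k$ the nodes average the vectors
\[
\big(a_i^k,\ \angles{h_i^k,c_i^k},\ \angles{h_i^k,h_i^1},\dots,\angles{h_i^k,h_i^k}\big).
\]
Write $\psi_j=\angles{a^j,u}+\angles{\bh^j,\bv}+b_j$. Every node now knows $a^j$ and $b_j$ for $j\le k$, and the Gram matrix $H=(\angles{\bh^j,\bh^l})_{j,l\le k}$.

Projecting $\bv$ onto the span of $\bh^1,\dots,\bh^k$ does not increase $F_k$, so $\bv_{F_k}(u)$ lies in this span. For $\bv=\sum_j\gamma_j\bh^j$ we have $\norm\bv^2=\gamma^\top H\gamma$ and $\angles{\bh^j,\bv}=(H\gamma)_j$. Thus $F_k$ is a function of $(u,\gamma)$ known to all nodes. Taking $\gamma$ in the range of $H$ for uniqueness, each node computes the same coordinates $(u^{k+1},\gamma)$ of the center. It then sets $c_i^{k+1}=\sum_j\gamma_jh_i^j$. Similarly, the final weights maximize the known function
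\[
\min_{u\in\sU}\sum_k\lambda_k\big(\angles{a^k,u}+b_k\big)-R\sqrt{\lambda^\top H\lambda},
\]
with ties broken by a common rule.
\end{proof}

Computing $(u^{k+1},\gamma)$ is an integration over $\sU$, and the integrand is given by a convex quadratic program with $O(K)$ variables. Its size does not depend on $m$ or on the local dimensions. Appendix~\ref{app:sampling} shows that $O(K^2)$ samples from the log-concave measure $\pi_F$ can replace the exact integral.

Choosing between Algorithm~\ref{alg} and the method of \cite{rogozin} covers all values of $d$.

\begin{corollary}\label{cor:all}
Let Assumption~\ref{as:convex} hold, and let $\sU$ and all $\sV_i$ lie in Euclidean balls of radius $R$. Let each $f_i$ be $L$-smooth in all its variables, with gradient norm $O(LR)$. For $\eps\le LR^2$, duality gap $\eps$ can be reached with $O(LR^2/\eps)$ calls per node and
\[
O\left(\sqrt\chi\,\min\Big\{d\,\ln(2m)\ln\Big(2+\frac{LR^2}\eps\Big),\ \frac{LR^2}\eps\Big\}\right)
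\]
communication rounds.
\end{corollary}

\begin{proof}
We may take $B=O(LR^2)$. If the first term in the minimum is smaller, then $K=O(LR^2/\eps)$, and we use Corollary~\ref{cor:euclid} with $\eps/3$ and \eqref{eq:diam}. Otherwise we use Decentralized Mirror-Prox with Chebyshev acceleration \cite[Section~3.4]{rogozin}. Under these assumptions it needs $O(LR^2/\eps)$ calls per node and $O(\sqrt\chi LR^2/\eps)$ rounds.
\end{proof}

\subsection{Acceleration and linear rates}

We say that the problem is \emph{$\mu$-strong}, where $0<\mu\le L$, if the local norms are Euclidean with $\norm{v_i}^2=\norm{p_i}^2+\norm{q_i}^2$, and each $f_i-\frac\mu2\norm{p_i}^2+\frac\mu2\norm{q_i}^2$ is convex in $(x,p_i)$ and concave in $(y,q_i)$. This is more than strong convexity-concavity for frozen $u$, but it requires no curvature in $u$.

\begin{theorem}\label{th:fast}
Let Assumptions~\ref{as:convex} and~\ref{as:local} hold with $M=0$. Let $K$ be as in \eqref{eq:param} and $\Lambda=\ln(2+(B+LR^2)/\eps)$. In each case below, duality gap $3\eps$ can be reached with $O(I)$ iterations and $O(I+J)$ calls per node.
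\begin{center}
\begin{tabular}{llll}
 & Additional assumptions & $I$ & $J$\\
\midrule
(a) & no variables $q_i$ & $K$ & $\sigma^{-1}\sqrt{KLR^2/\eps}$\\
(b) & no variables $y$ and $q_i$ & $K\ln K$ & $\sigma^{-1}\sqrt{LR^2/\eps}$\\
(c) & $\mu$-strong & $d\Lambda^2$ & $\Lambda L/\mu$\\
(d) & $\mu$-strong, no variables $y$ and $q_i$ & $K\ln K+d\Lambda^2$ & $\Lambda\sqrt{L/\mu}$\\
\bottomrule
\end{tabular}
\end{center}
With Euclidean local norms, each iteration is one averaging of $O(d\Lambda)$ numbers.
\end{theorem}

The proof is in Appendix~\ref{app:fast}. In the Euclidean cases (b)--(d), the term $J$ has the form of the classical bound for the local problem alone. In case (a) a factor $\sqrt K$ remains, and we do not know whether it is necessary.

\section{Lower bounds for distributed saddle point problems}\label{sec:lower}

We use the following class of zero-respecting methods. On Euclidean balls centered at the origin, it contains the black-box procedures of \cite{rogozin}.

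\begin{assumption}\label{as:zero}
Each node has a set of \emph{active} coordinates of $(x,y,p_i,q_i)$, which is initially empty. It calls its oracle only at points supported on its active coordinates. Every coordinate that is nonzero in the returned subgradients becomes active at this node. In a communication round, the global coordinates active at a node become active at its neighbors. In the output, $(\hat p_i,\hat q_i)$ is supported on coordinates active at node $i$, and $(\hat x,\hat y)$ on coordinates active at some node. There are no other restrictions on computations or messages.
\end{assumption}

On such balls Algorithm~\ref{alg} is also in this class. By symmetry, a coordinate of $u^{k+1}$ is zero unless it is nonzero in one of $a^1,\dots,a^k$. The remaining operations are linear combinations and projections onto balls.

\begin{theorem}\label{th:lower}
Let $d\ge4$ be even, let $m$ be a multiple of $3$, and let $0<\eps\le\min\{B,LR^2\}/80$. On the path with $m$ nodes there is a problem \eqref{eq:problem} with bi-affine functions on Euclidean balls that satisfies Assumptions~\ref{as:convex} and~\ref{as:local} with $M=0$ and has the following property. If a method obeying Assumption~\ref{as:zero} reaches duality gap $\eps$, then
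\begin{itemize}[leftmargin=*]
\item it makes $\Omega(\Delta\min\{d,B/\eps\})$ communication rounds;
\item at least half of the nodes make $\Omega(LR^2/\eps)$ oracle calls.
\end{itemize}
If $B=LR^2$, the problem also satisfies the assumptions of Corollary~\ref{cor:all}.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses the standard chain constructions \cite{arjevani,scaman,ouyang}. The Laplacian of the path has $\sqrt\chi=\cot\frac\pi{2m}\le\Delta$. Hence Corollary~\ref{cor:all} is optimal in this class up to logarithmic factors. For $d\le B/\eps$, the number of rounds in Corollary~\ref{cor:euclid} is optimal up to the factor $\ln(2+B/\eps)$.

The other terms of the oracle bounds are needed already for $m=1$, by the classical lower bounds for deterministic methods \cite{nemyud}. When $\eps$ is below a small constant fraction of the relevant scale, minimization over a $d$-dimensional cube requires $\Omega(d\ln(B/\eps))$ calls. Minimization over a Euclidean ball of large dimension requires $\Omega(M^2R^2/\eps^2)$ calls in the non-smooth case and $\Omega(\sqrt{LR^2/\eps})$ calls in the smooth case.

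\section{Application to the Wasserstein barycenters}\label{sec:wb}

Let $\sX$ be the probability simplex in $\R^n$, $n\ge2$, and let node $i$ hold a histogram $\nu_i\in\sX$. For a cost matrix $C\in\R^{n\times n}_+$ with largest entry $\norm C_\infty$, the barycenter problem is
\begin{equation}\label{eq:wb}
\min_{x\in\sX}\frac1m\sum_{i=1}^m\mathcal W(x,\nu_i),\qquad
\mathcal W(x,\nu)=\min\{\angles{C,p}:\ p\in\R_+^{n\times n},\ p\one=x,\ p^\top\one=\nu\}.
\end{equation}

\subsection{Saddle point problem formulation}

We use the $\ell_1$-penalty reformulation of \cite{dvinskikh,rogozin}, but keep the column constraints exact. Put
\[
\sP_i=\{p\ge0:p^\top\one=\nu_i\},\quad\sQ_i=[-1,1]^n,\quad
f_i(x,p,q)=\angles{C,p}+\norm C_\infty\angles{q,p\one-x}.
\]
A matrix $p\in\sP_i$ can be given row sums $x$ by moving mass $\frac12\norm{p\one-x}_1$ within its columns. Hence $\min_p\max_qf_i(x,p,q)=\mathcal W(x,\nu_i)$, and the duality gap of \eqref{eq:problem} bounds the error in \eqref{eq:wb}.

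\subsection{Convergence guarantee}

\begin{theorem}\label{th:wb}
Algorithm~\ref{alg} finds an $\eps$-optimal point of \eqref{eq:wb} with $K=O(n\ln(2+\norm C_\infty/\eps))$ averagings of $O(K)$ numbers and $O(K+\sqrt n\,\norm C_\infty/\eps)$ Mirror-Prox iterations per node.
\end{theorem}

\begin{proof}
Delete the columns $l$ with $[\nu_i]_l=0$, and give node $i$ the Euclidean norm
\[
\norm{(p,q)}^2=\norm p^2+\norm q^2,\qquad\norm p^2=\sum_{j,l}\frac{p_{jl}^2}{[\nu_i]_l},\qquad\norm q^2=\frac1n\norm q_2^2 .
\]
Feasible points have $p_{jl}\le[\nu_i]_l$, so $\norm p\le1$ and we may take $R^2=2$. For any matrix $p$, the Cauchy--Schwarz inequality gives $\norm{p\one}_2\le\norm p$. Thus $|\angles{q,p\one}|\le\sqrt n\,\norm q\norm p$, which gives $L=\sqrt n\,\norm C_\infty$ and $M=0$. Finally, $d=n-1$ and $B=4\norm C_\infty$. Apply Theorem~\ref{th:main} and Corollary~\ref{cor:euclid} with $\eps/3$.
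\end{proof}

One Mirror-Prox iteration consists of $O(n)$ projections onto simplices and $O(n^2)$ other operations. The method of \cite{rogozin} makes $O(\sqrt{n\ln n}\,\norm C_\infty/\eps)$ iterations of similar cost and communicates in each of them. At high accuracy we keep this iteration count and make the communication logarithmic in $1/\eps$, at the price of computing the centers. We do not claim to improve the centralized running time $\widetilde O(mn^2\norm C_\infty/\eps)$ of \cite{dvinskikh}.

\section{Conclusion}

For the convex-concave problems considered here, $d$ global variables add about $d\ln(1/\eps)$ oracle calls to the cost of the local problems and require about as many synchronizations. Short Mirror-Prox runs provide cuts with a margin, and a center of gravity taken after minimizing over the local variables combines them. With Euclidean local norms, the nodes share only averaged global gradients and inner products. Within the zero-respecting model, the resulting bounds for smooth problems are optimal up to logarithms.

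\appendix

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

The optimality condition for $w^+=\Mirr(g;w)$ reads
\begin{equation}\label{eq:three}
\angles{g,w^+-v}\le D(v,w)-D(v,w^+)-D(w^+,w)\qquad(v\in\sV_i).
\end{equation}
In particular, $D(v,w^0)\le D(v,c_i)=\omega(v)$. The conjugate of $\frac12\norm\cdot^2$ is $\frac12\norm\cdot_*^2$, so Fenchel's equality gives
\[
\omega(v)-D(v,w^N)=\omega(w^N)+\angles{\nabla\omega(w^N),v-w^N}=\angles{\nabla\omega(w^N),v-c_i}-\tfrac12\norm{\nabla\omega(w^N)}_*^2 .
\]
Therefore
\begin{equation}\label{eq:affine}
\frac{D(v,w^0)-D(v,w^N)}\eta\le-\angles{h_i,v-c_i}-\frac\eta2\norm{h_i}_*^2 .
\end{equation}

Write $g=g_i^v(\bar u,\cdot)$. Add \eqref{eq:three} for the step that defines $w^s$, tested at $v$, and for the step that defines $r^s$, tested at $w^s$. This gives
\[
\alpha\angles{g(r^s),r^s-v}\le D(v,w^{s-1})-D(v,w^s)+\delta_s,
\]
where
\begin{align*}
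\delta_s&=\alpha\angles{g(r^s)-g(w^{s-1}),r^s-w^s}-D(w^s,r^s)-D(r^s,w^{s-1})\\
&\le\frac{\alpha^2}{2\sigma}\norm{g(r^s)-g(w^{s-1})}_*^2-\frac\sigma2\norm{r^s-w^{s-1}}^2\\
&\le\Big(\frac{\alpha^2L^2}\sigma-\frac\sigma2\Big)\norm{r^s-w^{s-1}}^2+\frac{\alpha^2M^2}\sigma .
\end{align*}
The choice of $N$ ensures $\alpha L\le\sigma/2$ and $\alpha M^2\le\sigma\eps$. Hence $\delta_s\le\alpha\eps$. Sum over $s$, divide by $\eta=N\alpha$, and use \eqref{eq:linearize}, \eqref{eq:affine} and the convexity of $\Phi_i$ in its first argument:
\[
\Phi_i(\bar u,\hat v_i;u,v)\le\eps-\angles{a_i,u-\bar u}-\angles{h_i,v-c_i}-\frac\eta2\norm{h_i}_*^2 .
\]
Averaging over $i$ proves the inequality of the lemma. The bound on $a$ follows from Assumption~\ref{as:convex}.\qed

\section{Proof of Theorem \ref{th:fast}}\label{app:fast}

\subsection{Case (a)}

We replace the local step by Nesterov's accelerated method in the form given in \cite{tseng}. Put $\varphi(p)=f_i(\bar x,p,\bar y)$ and
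\[
N=1+\big\lfloor2\sqrt{L\eta/\sigma}\big\rfloor,\qquad\alpha_s=\frac{2\eta s}{N(N+1)},\qquad A_s=\sum_{l=1}^s\alpha_l .
\]
Then $A_N=\eta$ and $L\alpha_s^2\le\sigma A_s$. Starting from $\hat p^0=w^0=\Mirr(0;c_i)$, compute
\[
r^s=\frac{A_{s-1}\hat p^{s-1}+\alpha_sw^{s-1}}{A_s},\qquad
w^s=\Mirr(\alpha_sg^s;w^{s-1}),\qquad
\hat p^s=\frac{A_{s-1}\hat p^{s-1}+\alpha_sw^s}{A_s},
\]
where $g^s=g_i^p(\bar u,r^s)$. Smoothness, convexity and \eqref{eq:three} give, for $p\in\sP_i$,
\begin{align*}
A_s\varphi(\hat p^s)-A_{s-1}\varphi(\hat p^{s-1})
&\le\alpha_s\big[\varphi(r^s)+\angles{g^s,w^s-r^s}\big]+\frac{L\alpha_s^2}{2A_s}\norm{w^s-w^{s-1}}^2\\
&\le\alpha_s\big[\varphi(r^s)+\angles{g^s,p-r^s}\big]+D(p,w^{s-1})-D(p,w^s).
\end{align*}
By joint convexity, the last bracket is at most $f_i(x,p,\bar y)-\angles{g_i^x(\bar u,r^s),x-\bar x}$. By concavity, $f_i(\bar x,\hat p^N,y)\le\varphi(\hat p^N)-\angles{g_i^y(\bar u,\hat p^N),y-\bar y}$. The node returns
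\[
\hat v_i=\hat p^N,\qquad a_i=\Big(\sum_s\frac{\alpha_s}\eta g_i^x(\bar u,r^s),\ g_i^y(\bar u,\hat p^N)\Big),\qquad h_i=-\frac1\eta\nabla\omega(w^N).
\]
Sum over $s$, use \eqref{eq:affine}, and average over $i$. With $\psi$ from \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:acc}
\Phi(\hat z;z)\le-\psi(z)\qquad(z\in\sZ).
\end{equation}
This step works for every $\eta>0$, makes $N+1$ calls, and also gives the value of $f_i$ at its output. The bound $|\angles{a,u-u'}|\le B$ still holds. The proof of Theorem~\ref{th:main} therefore applies, with $K(N+1)=O(K+\sigma^{-1}\sqrt{KLR^2/\eps})$ calls.

\subsection{Case (b)}

Now $\Phi(\hat z;z)=f(\hat z)-f(z)$. Let $z^*$ be a minimizer and $f^*=f(z^*)$. For $\eps'\ge\eps$ we describe a \emph{stage} that turns a point $\bar z\in\sZ$ with $f(\bar z)-f^*\le6\eps'$ into one with $f(\bar z)-f^*\le3\eps'$. The interpolation it uses is that of accelerated level methods \cite{lanlevel}.

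Keep $K$, put $\theta=1/K$ and $\eta=128R^2/(\sigma\eps'K)$, and use $\eps'$ in \eqref{eq:update}. Start with $F=F_0$ and repeat the following steps until $K$ functions have been added to $F$.
\begin{enumerate}[leftmargin=*]
\item Let $c=\cen(F)$ and $w=(1-\theta)\bar z+\theta c$. Make the accelerated local step from $w$ with parameter $\theta\eta$. It returns $\hat z$ and $\psi$ with $\psi(w)=\frac{\theta\eta}2\norm\bh_*^2$. By \eqref{eq:acc}, the affine function $l=f(\hat z)+\psi$ satisfies $l\le f$ on $\sZ$.
\item If $f(\hat z)\le f(\bar z)-\theta\eps'$, replace $\bar z$ by $\hat z$.
\item Otherwise add $\tilde\psi=l-f(\bar z)+\eps'$ to $F$.
\end{enumerate}
In step 3 we have
\[
\theta\,l(c)=l(w)-(1-\theta)\,l(\bar z)\ge f(\bar z)-\theta\eps'+\frac{\theta\eta}2\norm\bh_*^2-(1-\theta)f(\bar z).
\]
This says that $\tilde\psi(c)\ge\frac\eta2\norm\bh_*^2$, so Lemma~\ref{lem:localize} applies. Hence one of the added functions has $\tilde\psi(z^*)>-2\eps'$. Since $l(z^*)\le f^*$, we had $f(\bar z)<f^*+3\eps'$ when it was added. The value $f(\bar z)$ never increases, so the stage achieves its goal.

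The replacement in step 2 occurs at most $6K$ times. Thus a stage has at most $7K$ iterations and makes
\[
O\Big(K\big(1+\sqrt{L\theta\eta/\sigma}\big)\Big)=O\Big(K+\sigma^{-1}\sqrt{LR^2/\eps'}\Big)
\]
calls per node.

Let $S=\lceil\log_2K\rceil$ and $\eps_s=2^{S-s}\eps$. Case (a) with $\eps_0\ge K\eps$ gives error $3\eps_0$ using $O(K+\sigma^{-1}\sqrt{LR^2/\eps})$ calls. Then run stages with $\eps'=\eps_1,\dots,\eps_S$. Summing the geometric series proves (b).

\subsection{Case (c)}

For a saddle point $z^*$, the $\mu$-strong condition gives
\begin{equation}\label{eq:growth}
\Phi(z;z^*)\ge\frac\mu2\norm{\bv-\bv^*}^2\qquad(z\in\sZ).
\end{equation}
If $\mu R^2\le\eps$, then $LR^2/\eps\le L/\mu$, and Theorem~\ref{th:main} already proves the claim. Otherwise let $R_s=2^{-s}R$ and $\bv^0=0$. Suppose that $\norm{\bv^s-\bv^*}\le R_s$, which is true for $s=0$. Run Algorithm~\ref{alg} with origin $\bv^s$, radius $2R_s$ and accuracy $\eps_s=\mu R_s^2/24$. By Remark~\ref{rem:restricted} and \eqref{eq:growth}, its output $\hat z$ has $\norm{\hat\bv-\bv^*}\le R_s/2$. Put $\bv^{s+1}=\hat\bv$.

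For any $z\in\sZ$, the point $z'=\hat z+\frac{R_s}{4R}(z-\hat z)\in\sZ$ has $\norm{\bv'-\bv^s}\le2R_s$. Since $\Phi(\hat z;\cdot)$ is concave and vanishes at $\hat z$,
\[
\Phi(\hat z;z)\le\frac{4R}{R_s}\Phi(\hat z;z')\le\frac{4R}{R_s}\cdot3\eps_s=\frac{\mu RR_s}2 .
\]
Stop after the first run with $\mu RR_s\le\eps$. There are $O(\Lambda)$ runs, and each has $\eps_s\ge\eps^2/(96\mu R^2)$. Each run therefore makes $O(d\Lambda)$ iterations and $O(d\Lambda+L/\mu)$ calls.

\subsection{Case (d)}

Let $S\ge0$ be the least integer with $2^S\eps\ge\mu R^2$, so $S=O(\Lambda)$. Apply (b) with accuracy $2^S\eps$. Then run $S$ stages, halving $\eps'$ each time. A stage uses $R$ only as a bound on the distance from the origin to $\bv^*$. By \eqref{eq:growth}, at the start of a stage we may move the origin to $\bar\bv$ and take $R^2=12\eps'/\mu$. Each stage then makes $O(K)$ iterations and $O(K+\sqrt{L/\mu})$ calls, which proves (d).

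In all four cases the proof of Corollary~\ref{cor:euclid} applies. In (b) and (d) the nodes also average their function values.\qed

\section{Proof of lower bounds from Theorem \ref{th:lower}}\label{app:lower}

Let all four sets be Euclidean balls of radius $r=R/2$ centered at the origin. For an integer $k\ge1$ define
\[
\phi_k(x,y)=\sum_{j=1}^ky_j(x_j-x_{j-1}),\qquad x_0:=r/\sqrt k,
\]
and call its $j$-th term \emph{link} $j$. Any sum of distinct links has a $2$-Lipschitz gradient, and its partial gradients have norm at most $3r$ on the balls.

At the feasible point with $x_1=\dots=x_k=x_0$ and all other coordinates zero, $\phi_k$ vanishes for every $y$. If $\hat x_k=0$, the $k$ differences $\hat x_j-\hat x_{j-1}$ sum to $-r/\sqrt k$, so their Euclidean norm is at least $r/k$. Hence
\begin{equation}\label{eq:chain}
\hat x_k=0\quad\Longrightarrow\quad\max_y\phi_k(\hat x,y)-\min_x\phi_k(x,\hat y)\ge\frac{R^2}{4k}.
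\end{equation}

Put $k=\min\{d/2,\lfloor B/(40\eps)\rfloor\}\ge2$ and $k'=\lfloor LR^2/(20\eps)\rfloor$. Let $x,y\in\R^{d/2}$ and $p_i,q_i\in\R^{k'}$. Define
\[
f_i(x,p_i,y,q_i)=\frac{B}{3R^2}\,\phi^{(i)}(x,y)+\frac L2\,\phi_{k'}(p_i,q_i).
\]
Here $\phi^{(i)}$ is the sum of the odd links of $\phi_k$ on the first third of the path, the sum of the even links on the last third, and zero in the middle. The gradient bounds above give Assumptions~\ref{as:convex} and~\ref{as:local}. For $B=LR^2$ they also give the assumptions of Corollary~\ref{cor:all}. The duality gap is the gap of $\frac B{9R^2}\phi_k$ plus the average of the local gaps, and all these gaps are nonnegative.

Suppose that a query has no nonzero coordinate of index above $j$ in one of the chains. Links beyond $j+1$ then have zero gradient, and links up to $j$ involve only indices up to $j$. So one call raises the largest active index of that chain by at most one, and only at a node that holds link $j+1$.

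A node with fewer than $k'$ calls therefore outputs $[\hat p_i]_{k'}=0$. By \eqref{eq:chain} its local gap is at least $LR^2/(8k')\ge2.5\eps$. At most $0.4m$ nodes can do so.

If $\hat x_k=0$, the global gap is at least $B/(36k)>\eps$. So the global index $k$ must become active. Consecutive links are held by opposite thirds of the path, whose distance exceeds $\Delta/3$. Before index $j+1$ first becomes active, index $j$ must travel from one of these thirds to the other. This takes at least $(k-1)\Delta/3$ rounds in total.\qed

\section{Computing the center by sampling}\label{app:sampling}

As in \cite{bertsimas}, a sample mean can replace the exact center. Random walks for sampling log-concave measures are analyzed in \cite{lovasz}. The statement below assumes exact samples.

\begin{lemma}
Let the local norms be Euclidean. In Algorithm~\ref{alg}, replace each $\cen(F)$ by the mean $\hat c$ of $J=5\cdot10^4K^2$ independent samples $(u,\bv_F(u))$, $u\sim\pi_F$. Then the conclusion of Theorem~\ref{th:main} holds with probability at least $0.9$.
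\end{lemma}

\begin{proof}
The samples lie in a space of dimension at most $d+K\le2K$. In the norm given by the inverse covariance on their affine hull, $\E\norm{\hat c-\cen(F)}^2\le2K/J$. By Markov's inequality, with probability at least $1-1/(10K)$, all affine functions $\ell$ simultaneously satisfy
\begin{equation}\label{eq:sample}
|\ell(\hat c)-\E\xi|\le\tfrac1{50}\sqrt{\operatorname{Var}\xi},\qquad\xi=\ell(u,\bv_F(u)).
\end{equation}
With probability at least $0.9$ this holds in all iterations. It remains to derive \eqref{eq:G7} from \eqref{eq:sample}, $\ell(\hat c)\ge8$ and $\norm{\nabla_\bv\ell}_*\le1/\rho$. The rest of the analysis is unchanged.

Suppose that $G(7)<e^{-6/5}$. By \eqref{eq:jensen}, $t:=7-\E\xi>0$. Concavity of $\ln G$, \eqref{eq:jensen} and \eqref{eq:sandwich} give
\[
\Prob(\xi-\E\xi\ge s)\le e^{-1-s/(5t)}\qquad(s\ge t).
\]
Put $\zeta=\E\xi-\xi$. Integrating this bound, we get $\E\zeta_+=\E(\xi-\E\xi)_+\le3t$.

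Let $G^-$ be the function $G$ built from the affine function $\E\xi-\ell$, and put $t'=30t+4$. By \eqref{eq:jensen}, $G^-(0)\ge e^{-1}$. By \eqref{eq:sandwich} and Markov's inequality, $G^-(t')\le0.1+e^{-4}<e^{-2}$. Concavity now gives $\Prob(\zeta\ge s)\le e^{-1-s/t'}$ for $s\ge t'$. The two tail bounds imply
\[
\operatorname{Var}\xi\le t'^2+\int_{t'}^\infty4s\,e^{-1-s/t'}\,ds=(1+8e^{-2})\,t'^2\le(45t+6)^2 .
\]
On the other hand, $\ell(\hat c)-\E\xi\ge t+1$. This contradicts \eqref{eq:sample}.
\end{proof}

\section{Future work}

With non-Euclidean local norms, our center depends on more than a Gram matrix. We do not know whether $O(K)$ averagings of $O(K)$ numbers suffice there with the same oracle complexity. It is also open whether the factor $\sqrt K$ in Theorem~\ref{th:fast}(a) can be removed. For practical use, one would like to replace the center of gravity by a center that can be updated with a few Newton steps.

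\end{document}
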